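# what optimal sparse dictionaries extract from dependent concepts

Claude

*Autonomous unpublished manuscript*

**a finite-width theory for nearly orthogonal features**

## Abstract

Sparse autoencoders (SAEs) are meant to reveal the concepts a network uses, yet their latents split, merge and develop holes as the dictionary widens. What should a dictionary of a given width learn? We answer this for L1 dictionary learning with an unrestricted encoder. Each token is a bounded sum of a few rare, nearly orthogonal concepts, plus an optional background that is isotropic in a high-dimensional subspace. The joint law of the concepts is otherwise arbitrary.

Up to a constant factor in width and a small additive error, the optimal loss at width $m$ is the average of an explicit convex program, one per token. The program has one constraint for each conjunction of the token's concepts whose frequency is at least $1/m$. At all but boundedly many dyadic widths, it also predicts the residuals and the firing latents of every near-optimal SAE, on average over tokens.

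We then take a limit with bounded sparsity, away from the frequency thresholds. Without a background, and with amplitudes above the L1 threshold, latents are the maximal frequent conjunctions. Absorption therefore depends on joint frequency and needs no hierarchy. With $k\ge2$ independent Zipfian concepts per token, no width recovers more than a fraction $1/k$ of concept occurrences. A background tilts latents away from their concepts by an explicit angle, and a one-sided form of this law holds at exact optima without any generative model.

## 1 introduction

Neural networks appear to store many sparse concepts as nearly orthogonal directions (Elhage et al., 2022). SAEs try to read these concepts back by dictionary learning (Bricken et al., 2023; Cunningham et al., 2023), but what they return depends on their size. A latent in a small SAE becomes several in a larger one. Latents appear for combinations of concepts (Leask et al., 2025). A general latent falls silent on particular tokens where it ought to fire, which is called absorption (Chanin et al., 2024).

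Dorrell (2026) asks how much of this the objective imposes, and gives two kinds of answer. The first is a set of necessary conditions at any width, which for example forbid one latent from firing only inside another. The second is a full solution at very large width, where each ray of data receives its own latent. Practical SAEs are far narrower than this, and necessary conditions do not say which dictionary is best.

Here we describe the optimum between these extremes. We assume that tokens are bounded sums of a few rare, nearly orthogonal concepts, possibly with an isotropic dense background. We assume nothing further about how the concepts co-occur. They may be independent, nested, exclusive or correlated, and their frequencies may span any number of scales.

Call a set of concepts *frequent* if its members appear together in at least one token in $m$. We show that the nonconvex problem reduces to a small convex projection for each token, built from that token's frequent sets. The reduction loses a factor in width and an additive error. Neither depends on the joint law, the number of concepts or the ambient dimension. Away from the widths where the predicted loss drops sharply, the projection describes every near-optimal SAE, on average over tokens.

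In the limit of vanishing error this gives one account of absorption, merging, unlearnt concepts and ray clustering. It also identifies a further kind of splitting, in which latents for one concept tilt in different directions to fit the background.

## 2 related work: three threads

**Identifiability** Much of the theory of L1 dictionary learning asks when a reference dictionary is a local optimum (Gribonval & Schnass, 2010; Gribonval et al., 2015; Wang et al., 2020). For SAEs, Cui et al. (2026) and Tang et al. (2025) study recovery under extreme sparsity. Peng et al. (2026) show that undersized dictionaries recover the most prevalent concepts when the code has the true sparsity as a hard constraint and the dictionary has a restricted isometry property. We place no such restrictions on the learnt dictionary, and describe the L1 optimum whether or not it recovers the concepts.

**Splitting & Absorption** Till (2024) argued that sparsity rewards latents for combinations of features, and Chanin et al. (2024) showed that absorbing a nested feature lowers the loss. Dalili & Mahdavi (2026) prove that adding non-basis directions lowers the L1 risk on a multi-dimensional feature. Plascencia (2026) discusses a solved two-feature case, and reports that trained SAEs can behave quite differently. Michaud et al. (2025) derive scaling laws by assuming that each latent serves one feature. Our closest predecessors are the wide convex limit of Bach et al. (2008) and its nonnegative version in Dorrell (2026). We know of no earlier description of finite-width optima under a general joint law of concepts.

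**Tools** Our frequent conjunctions are the frequent itemsets of Agrawal et al. (1993). Without a background, our token program is the latent group lasso of Jacob et al. (2009), with groups set by the data and the width. The construction uses random spherical codes (Shannon, 1959) and Maurey's averaging argument (Pisier, 1981). The lower bound uses lasso duality. Theorem 7 uses a thresholded correlation similar to that of Bhaskara & Tai (2019).

## 3 problem, concept model, token program & outline

**Dictionary Learning** An SAE of width $m$ consists of a matrix $W$ with unit columns $w_1,\dots,w_m\in\mathbb R^d$, a bias $b$, and a code $z(x)\ge0$. Its loss is
$$\mathcal L=\mathbb E\big[\|e\|^2+2\lambda\|z\|_1\big],\qquad e=x-b-Wz. \tag{1}$$
As in Dorrell (2026), the code may be any measurable function of $x$. Let $L_m$ be the infimum of (1). We measure $x$ in units of $\lambda$, so $\lambda=1$ throughout.

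**Concept Model** Concepts are unit vectors $u_1,\dots,u_n$, the columns of $U$. A token is
$$x=\sum_{i\in A}s_iu_i+\rho\,\omega=Us+\rho\,\omega .$$
Here $A$ is the set of active concepts, $s\in\mathbb R^A$ holds their amplitudes, and $\rho\ge0$ is the strength of the background. The direction $\omega$ is uniform on the unit sphere of a fixed $D$-dimensional subspace, independently of $(A,s,\rho)$. The *frequency* of a set $S$ of concepts is $P(S)=\Pr(S\subseteq A)$, so $P(\emptyset)=1$.

We assume that, for some $k\ge1$, $R\ge1$ and $0<\delta\le1/(4k)$,
$$|A|\le k,\quad \|s\|^2+\rho^2\le R^2,\quad |u_i\cdot u_l|\le\delta^4\ \ (i\ne l),\quad P(\{i\})\le\delta^4,\quad D\ge\delta^{-4}. \tag{2}$$
The law of $(A,s,\rho)$ is otherwise arbitrary. The number of concepts may be exponential in $d$. Amplitudes may have either sign, so a multi-dimensional feature is a group of concepts that always occur together. If $\rho\equiv0$, no subspace is needed: set $\omega=0$ and $D=\infty$.

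**The Token Program** Fix a scale $M>0$. The frequent conjunctions of a token, and their weights $t_S\ge0$, are
$$\mathcal F_M(A)=\{S\subseteq A:\ MP(S)\ge1\},\qquad t_S^2=1-(MP(S))^{-2/D}.$$
Write $\psi_S$ for $\psi$ with its entries outside $S$ set to zero, and define
$$K_M(A)=\Big\{(\psi,\tau)\in\mathbb R^A\times\mathbb R:\ \ \|\psi_S\|^2+t_S^2\tau^2\le1\ \text{ for all }S\in\mathcal F_M(A)\Big\}. \tag{3}$$
From now on $q=(\psi,\tau)$ denotes the Euclidean projection of $y=(s,\rho)$ onto $K_M(A)$. It supplies three predictions:

- a loss $v_M=2q\cdot y-\|q\|^2$, with average $V(M)=\mathbb E\,v_M$;
- a residual $e^*=U\psi+\tau\omega$;
- a template $g_S=(\psi_S,\ t_S\tau)$ for each $S\in\mathcal F_M(A)$.

Since $v_M$ is the maximum of $2q'\cdot y-\|q'\|^2$ over $q'\in K_M(A)$, the function $V$ is nonincreasing and takes values in $[0,R^2]$.

**Comparing an SAE to the Prediction** Let $\theta_j$ be the angle between $w_j$ and the span of the token's concepts. The *profile* of latent $j$ on this token is
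$$f_j=\big((u_i\cdot w_j)_{i\in A},\ \sin\theta_j\big).$$
For $M\ge1$, the *mismatch* is
$$\Xi_M=\|e-e^*\|^2+\sum_jz_j\min_{S\in\mathcal F_M(A)}\|f_j-g_S\|^2 .$$
It is small when the residual is as predicted and the firing latents, weighted by activation, match templates.

**Outline**

- Section 4 shows that the token program describes near-optimal SAEs.
- Section 5 applies it to merging, absorption and recovery.
- Section 6 treats the background, and gives a constraint that needs no concept model.

All proofs are in the appendices.

## 4 the finite-width solution

We write $O(\delta)$ for a quantity of size at most $(2kR)^C\delta$, and $O(1)$ for one of size at most $(2kR)^C$, where $C$ is an absolute constant.

**Theorem 1.** *Assume (2). Let $0\le r\le k$ be an integer and put $\Gamma=(6k/\delta)^{2r+6}$. Suppose that no set of more than $r$ concepts has frequency at least $1/(m\Gamma)$. This always holds for $r=k$.*

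*(a) The optimal loss satisfies*
$$V(m\Gamma)-O(\delta)\ \le\ L_m\ \le\ V(m/\Gamma)+O(\delta).$$

*(b) Every width-$m$ SAE with $\mathcal L\le L_m+\eta$, where $\eta\le1$, satisfies*
$$\mathbb E\,\Xi_{m\Gamma}\ \le\ 3\eta+3\big[V(m/\Gamma)-V(m\Gamma)\big]+O(\delta).$$

*(c) For $r=k$, the bracket in (b) exceeds $\delta$ for at most $R^2\lceil2\log_2\Gamma\rceil/\delta$ of the widths $m=1,2,4,\dots$*

Some widths have to be excluded. With $n$ equally likely exclusive concepts and $m=n/2$, frequencies cannot determine which concepts are learnt.

**Intuition** At a lasso optimum, the residual has inner product at most 1 with every latent. Sharing $m$ latents in proportion to frequency gives a conjunction $S$ about $mP(S)$ of them. If this is much less than one, $S$ places no constraint on the residual. If it is much more, the latents can cover the directions within $S$, which forces $\|\psi_S\|\le1$.

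The spare copies can lean in random background directions. The best of $mP(S)$ such directions has overlap about $t_S$ with $\omega$. Choosing the best lean gives (3). The lower bound shows that no dictionary does substantially better, however it shares latents between tokens and whatever cancellations it uses.

**The Limit Regime** The consequences are simplest for a sequence of models, widths and SAEs with $k$ and $R$ fixed. We say the sequence is in the *limit regime* if:

1. $\max_{i\ne l}|u_i\cdot u_l|$, $\max_iP(\{i\})$ and $1/D$ tend to zero;
2. for each constant $C\ge1$, $\Pr\big(\text{some }S\subseteq A\text{ has }1/C\le mP(S)\le C\big)\to0$;
3. $\mathcal L-L_m\to0$.

Condition 2 says that a typical token has no conjunction on the threshold. It forces $m\to\infty$.

**Theorem 2.** *In the limit regime, with the token program taken at scale $M=m$,*
$$L_m-V(m)\to0,\qquad \mathbb E\,\Xi_m\to0,\qquad \mathbb E\sum_{i\in A}\big|u_i\cdot Wz-(s_i-\psi_i)\big|\to0 .$$

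A statement about a token and a latent holds *for almost all activity* if $\mathbb E\sum_jz_j\mathbf 1\{\text{it fails for }j\}\to0$. By Markov's inequality, Theorem 2 gives $f_j=g_S+o(1)$ for some frequent $S$, for almost all activity.

## 5 conjunctions, absorption & zipf's law

Throughout this section we are in the limit regime, $\rho\equiv0$, and every active amplitude is at least a fixed $a>0$. Put $c=a/(1+R^2)$.

**Corollary 3 (what a latent means).** *For almost all activity,*
$$w_j=\sum_{i\in S}\psi_iu_i+o(1),$$
*where $S$ is a nonempty maximal member of $\mathcal F_m(A)$ and every $\psi_i\ge c$.*

A firing latent is thus a positive combination of concepts that are present in the token. It also contains as many of them as the width allows, since adding any other active concept would make the conjunction infrequent.

If $A$ itself is frequent, then $\psi$ is parallel to $s$ and the firing latents point along the token. This is Dorrell's ray clustering. In our model it arrives once $m\gg1/P(A)$, even if the data occupy infinitely many rays.

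**When Is a Concept Recovered?** Let $Z_i$ be the total activation of the latents within distance $c/2$ of $u_i$. Call $i\in A$ *isolated* in the token if
$$P(\{i\})\ge1/m\qquad\text{and}\qquad P(\{i,l\})<1/m\ \text{ for every other }l\in A .$$

**Corollary 4 (recovery and absorption).** *If $a>1$, then*
$$\mathbb E\sum_{i=1}^n\Big|Z_i-(s_i-1)\,\mathbf 1\{i\in A\text{ is isolated}\}\Big|\to0 .$$

So a concept's own latents fire where it is isolated, with the usual shrinkage, and are silent elsewhere. A concept can be missed because it is rarer than $1/m$, which is roughly the threshold Templeton et al. (2024) observed. It can also be absorbed, because it forms a frequent pair with something else in the token.

**Absorption Does Not Imply Hierarchy** The criterion makes no reference to conditional probabilities. Consider two models in which each token contains one of $n_0$ equally likely parent concepts, and half the tokens contain a second concept.

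- In the first model, the second concept is one of that parent's own $n_0$ children.
- In the second, it is one of $n_0$ modifiers, drawn independently of the parent.

In both, each pair that occurs has frequency $1/(2n_0^2)$. For $n_0\ll m\ll n_0^2$, parent latents fire on almost all of their tokens in both models. For $m\gg n_0^2$, they fire on lone parents and fall silent on pairs, again in both models. A strict hierarchy and full independence produce the same holes at the same widths.

**Zipf's Law** By Corollary 4, recovery needs a width at which single concepts are frequent and pairs are not. When frequencies span many scales, a pair of common concepts is more frequent than a single rare one, and there is no such width.

**Corollary 5.** *Let each token draw one concept from each of $k\ge2$ independent, disjoint vocabularies of size $n_0\to\infty$, choosing the $i$th with probability proportional to $1/i$. Suppose the overlaps between concepts tend to zero, amplitudes are bounded and at least $a>1$, $\rho\equiv0$, and $\mathcal L-L_m\to0$. Call an occurrence of concept $i$ recovered if $Z_i\ge(a-1)/2$. If $\log m/\log n_0\to\gamma$, the expected fraction of recovered occurrences tends to*
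$$\begin{cases}\big(1-(1-\gamma)^k\big)/k,&0\le\gamma\le1,\\ (2-\gamma)^k/k,&1\le\gamma\le2,\\ 0,&\gamma\ge2.\end{cases}$$
*Along any sequence of widths, its limit superior is at most $1/k$.*

These concepts are sparse, noiseless and almost orthogonal, and the vocabularies are independent. The spread of frequencies alone defeats recovery. At the best exponent, $\gamma=1$, the most common concepts are the least likely to be recovered. This contrasts with the result of Peng et al. (2026) under a correctly chosen hard sparsity constraint.

## 6 dense backgrounds and the angle of splitting

**Tilted Latents** With a background, Theorem 2 says that a latent matching the conjunction $S$ leaves the span of the token's concepts at an angle given by
$$\sin^2\theta_j=\tau^2\Big(1-(mP(S))^{-2/D}\Big)+o(1). \tag{4}$$
Here $\tau$ is the size of the background left in the residual. If the background is strong enough, the amplitudes drop out of this formula. Define
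$$\kappa(S)=\frac{P(S)^{-2/D}-1}{m^{2/D}-1}.$$

**Corollary 6.** *In the limit regime, suppose $\kappa(\{i\})\ge\kappa_0>0$ for all $i$, and that every token has $\rho\ge1/t_\emptyset+\|s\|^2/(4\kappa_0)$. Then for almost all activity there is $S\in\mathcal F_m(A)$ with*
$$(u_i\cdot w_j)_{i\in A}=\psi_S+o(1)\qquad\text{and}\qquad\cos^2\theta_j=\kappa(S)+o(1).$$

Because $R$ is fixed, the hypothesis requires $D$ to be at most a constant multiple of $\log m$. For an example, take $m^\beta$ equally likely exclusive concepts with $0<\beta<1$, amplitude $a>1$, $D\sim C\log m$, and a large constant $\rho$. The latents that carry a concept then have
$$\cos^2\theta\to\frac{e^{2\beta/C}-1}{e^{2/C}-1}.$$
For large $C$ this approaches $\beta=\log(1/P)/\log m$, the share of a latent's $\log m$ nats needed to name the concept. In this example no two concepts ever co-occur, yet widening the dictionary moves the firing latents away from them.

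**A Constraint for Arbitrary Data** One direction of (4) needs no concept model.

**Theorem 7.** *Let $x$ be any random vector with $\mathbb E\|x\|^2<\infty$. Let an SAE attain $L_m$, with $B=\mathbb E\|z\|_2^2<\infty$. Then every unit vector $v$ satisfies*
$$\mathbb E\,(v\cdot e-1)_+^2\le4B/m. \tag{5}$$
*Now take any set $J$ of latents whose total activation $Z=\sum_{j\in J}z_j$ has $\mathbb EZ>0$. Take any unit vector $u$, and let $Q$ project onto a subspace of dimension $D\ge3$ orthogonal to $u$. Define*
$$c_J=\frac{\sum_{j\in J}(u\cdot w_j)\,\mathbb Ez_j}{\mathbb EZ},\qquad \tau_J=\frac{\mathbb E\big[Z\|Qe\|\big]}{\mathbb EZ},\qquad p_J=\frac{(\mathbb EZ)^2}{\mathbb EZ^2}.$$
*Then for every $\varepsilon>0$,*
$$c_J^2+\tau_J^2\left(1-\Big(\frac{\varepsilon^2\,m\,p_J}{8DB}\Big)^{-2/D}\right)\le(1+\varepsilon)^2. \tag{6}$$

Inequality (5) is a finite-width form of Dorrell's condition $\|e\|\le\lambda$ for stability against new neurons. Inequality (6) has the form of (3). The number $c_J$ is the mean cosine between the latents and a candidate concept $u$. The number $p_J$ is their effective firing rate, and equals $\Pr(Z>0)$ when $Z$ has a single nonzero value. Latents that together fire often, and leave a large residual, cannot all stay close to one direction.

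## 7 Discussion

For rare, nearly orthogonal concepts with any joint law, we have reduced finite-width L1 dictionary learning to one convex projection per token, up to the errors in Theorem 1. The rest of the dataset enters that projection only through the frequencies of the token's conjunctions. This separates what the network supplies from what the objective imposes. Without a background, the concepts in a firing latent belong to the token. Their grouping into latents reflects frequency and width.

The results have four main limits.

- The factor $\Gamma$ is far too large to give numerical predictions for current SAEs.
- Apart from Theorem 7, the statements average over tokens and weight latents by activation. They need not describe a particular rare latent.
- The results concern SAEs whose loss is close to that of the best unrestricted encoder. The lower bound on the loss holds for every encoder, but a one-layer encoder may not reach it. We do not analyse training or other sparsity penalties.
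- Condition (2) makes interference between concepts negligible, which excludes dimensions near the compressed sensing limit.

The last point suggests a next step. Near that limit, interference should act as a background of its own, and it would be useful to know whether a version of (3) survives.

## A Preliminaries

By Gershgorin's theorem, the Gram matrix of a set $T$ of concepts has eigenvalues within $|T|\delta^4$ of 1. For $T=A$ they lie within $\delta$ of 1. Since $0\in K_M(A)$, we have $\|q\|\le\|y\|\le R$. It follows that $\|x\|\le2R$ and $\|e^*\|\le2R$, and that $\|f_j\|^2$ lies within $\delta$ of 1.

### A.1 A Direction Overlaps Few Concepts

**Lemma A1.** *For a unit vector $v$, the set $T(v)=\{i:|u_i\cdot v|>\delta\}$ has at most $2/\delta^2$ elements, and $\mathbb E\sum_{i\in A}|u_i\cdot v|=O(\delta)$.*

*Proof.* Suppose the set were larger, and choose $T\subseteq T(v)$ with $2/\delta^2<|T|\le3/\delta^2$. Then
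$$2<\sum_{i\in T}(u_i\cdot v)^2\le1+3\delta^2<2,$$
a contradiction. In the expectation, concepts outside $T(v)$ contribute at most $k\delta$. Those inside contribute at most $\sum_{i\in T(v)}P(\{i\})\le2\delta^2$. ∎

### A.2 Spherical Caps

These estimates are standard. We prove them in the form we need.

**Lemma A2.** *Let $\omega_1$ be a coordinate of a uniform unit vector in $\mathbb R^D$, with $D\ge3$. Let $N\ge1$ and $t=(1-N^{-2/D})^{1/2}$. Then*

*(i) $\Pr(\omega_1\ge t)\ge1/(2DN)$.*

*If also $\delta\le1/4$ and $D\ge\delta^{-4}$, then*

*(ii) $\Pr(\omega_1>t+\delta)\le1/(4N)$;*

*(iii) $\Pr(|\omega_1-t|\le\delta)\ge1/(4N)$.*

*Proof.* The density of $\omega_1$ is $c_D(1-h^2)^{(D-3)/2}$ on $[-1,1]$, so $c_D\ge1/2$. Note that $(1-t^2)^{D/2}=1/N$.

(i) Inserting a factor $h\le1$ in the integral over $[t,1]$ gives the lower bound $c_D(1-t^2)^{(D-1)/2}/(D-1)\ge1/(2DN)$.

(ii) We may assume $t+\delta<1$, so that $1-t^2\ge\delta$. For $t,h\ge0$,
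$$1-(t+h)^2\le(1-t^2)(1-h^2). \tag{7}$$
Shift the integral by $t$, and apply (7) and then Chebyshev's inequality:
$$\Pr(\omega_1>t+\delta)\le(1-t^2)^{(D-3)/2}\Pr(\omega_1>\delta)\le\frac{\delta^{-3/2}}{N}\cdot\frac1{2D\delta^2}\le\frac{\sqrt\delta}{2N}\le\frac1{4N}.$$

(iii) By (ii), it suffices to show $\Pr(\omega_1\ge t-\delta)\ge1/(2N)$. This is clear if $t\le\delta$. Otherwise, (7) gives
$$\big(1-(t-\delta)^2\big)^{D/2}\ge e^{D\delta^2/2}/N\ge e^{\sqrt D/2}/N\ge D/N,$$
because $D\ge256$. Now apply (i) at $t-\delta$. ∎

### A.3 Multipliers of the Token Program

**Lemma A3.** *There are numbers $\alpha_S\ge0$, for $S\in\mathcal F_M(A)$, such that*
$$s-\psi=\sum_S\alpha_S\psi_S,\qquad \rho-\tau=\sum_S\alpha_St_S^2\tau. \tag{8}$$
*At most $k+1$ of them are nonzero, and $\alpha_S>0$ only if $\|g_S\|=1$. Moreover,*
$$\tau\ge0,\qquad\sum_S\alpha_S\le R^2/4,\qquad v_M=\|q\|^2+2\sum_S\alpha_S .$$

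*Proof.* The constraints in (3) are smooth and convex, and hold strictly at the origin. The KKT conditions give (8), with multipliers supported on tight constraints. Carathéodory's theorem for cones reduces the support to $|A|+1$ sets.

The second equation in (8) gives $\tau\ge0$. Taking the inner product of (8) with $q$ gives $\sum_S\alpha_S=q\cdot(y-q)\le\|y\|^2/4$. The same identity gives the formula for $v_M$. ∎

When $\rho=0$, the vectors $a_S=\alpha_S\psi_S$ give the value $v_M$ to the objective $\|s-\sum_Sa_S\|^2+2\sum_S\|a_S\|$, where $a_S\in\mathbb R^S$. By Cauchy–Schwarz, this objective is always at least $2\psi\cdot s-\|\psi\|^2=v_M$. This is the latent group lasso form of the program.

## B Every Dictionary Obeys the Token Program

Put $M=m\Gamma$. We show that every width-$m$ SAE with $\mathcal L\le L_m+1$ satisfies
$$\mathcal L\ \ge\ V(M)+\tfrac13\,\mathbb E\,\Xi_M-O(\delta). \tag{9}$$

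The zero code with zero bias gives $L_m\le4R^2$. Hence $\mathbb E\|z\|_1$ and $\mathbb E\|e\|$ are $O(1)$. So is $\|b\|$, because $b=\mathbb E[x-e-Wz]$.

### B.1 Good Tokens

Let $\Pi$ project onto the span of the token's concepts. Put $w_j^\perp=w_j-\Pi w_j$, which has norm $\sin\theta_j$, and put $S_j=A\cap T(w_j)$. Let $G$ be the event that $\|\Pi\omega\|\le\delta$ and that, for every $j$,
$$S_j\in\mathcal F_M(A)\qquad\text{and}\qquad\omega\cdot w_j^\perp\le(t_{S_j}+\delta)\sin\theta_j .$$
We claim that $\Pr(G^c)\le2\delta$.

Fix $j$. By Lemma A1, the set $T(w_j)$ has at most $H=(3/\delta^2)^{r+1}$ subsets of size at most $r+1$.

Suppose $S_j$ is infrequent. Then it contains an infrequent set of size at most $r+1$, since every set of size $r+1$ is infrequent. Each such set lies in $A$ with probability less than $1/M$. This case therefore has probability at most $H/M$.

Next fix a frequent $S\subseteq T(w_j)$. There are at most $H$ of these. Given $(A,s,\rho)$, the variable $\omega\cdot w_j^\perp$ is distributed as $\omega_1$ times a number in $[0,\sin\theta_j]$. Lemma A2(ii) with $N=MP(S)$ gives
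$$\Pr\big(S_j=S,\ \ \omega\cdot w_j^\perp>(t_S+\delta)\sin\theta_j\big)\le P(S)\cdot\frac1{MP(S)}=\frac1M .$$

Summing over $S$ and $j$, these failures have total probability at most $2mH/M=2H/\Gamma\le\delta$. Finally, $\mathbb E\|\Pi\omega\|^2\le k/D$, so $\Pr(\|\Pi\omega\|>\delta)\le k\delta^2\le\delta$. This proves the claim. Without a background, the conditions on $\omega$ hold trivially.

### B.2 The Certificate

Write $\ell=\|e\|^2+2\|z\|_1$. Expanding the square gives the identity
$$\ell=\|e-e^*\|^2+2\sum_jz_j(1-w_j\cdot e^*)+\big(2e^*\cdot x-\|e^*\|^2\big)-2b\cdot e^*. \tag{10}$$
We treat the last three terms in turn.

Concepts in $A\setminus S_j$ have overlap at most $\delta$ with $w_j$, and $\tau\ge0$. So on $G$,
$$w_j\cdot e^*\le\sum_{i\in S_j}(u_i\cdot w_j)\psi_i+\tau\,t_{S_j}\sin\theta_j+O(\delta)=f_j\cdot g_{S_j}+O(\delta).$$
Since $\|f_j\|^2\le1+\delta$ and $\|g_{S_j}\|\le1$, it follows that
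$$2(1-w_j\cdot e^*)\ge\|f_j-g_{S_j}\|^2-O(\delta).$$

On $G$, the Gram bound and $\|\Pi\omega\|\le\delta$ give $2e^*\cdot x-\|e^*\|^2=v_M+O(\delta)$.

For the bias, $\mathbb E[\tau\omega]=0$, so Lemma A1 gives
$$\big|\mathbb E[\mathbf 1_G\,b\cdot e^*]\big|\le R\,\mathbb E\sum_{i\in A}|u_i\cdot b|+2R\|b\|\Pr(G^c)=O(\delta).$$

Now integrate (10) over $G$. Using $\mathbb E\|z\|_1=O(1)$ and $v_M\le R^2$, we get
$$\mathbb E[\mathbf 1_G\ell]\ge V(M)+\mathbb E[\mathbf 1_G\Xi_M]-O(\delta).$$

On every token, $\|f_j-g_\emptyset\|^2\le5$ and $\|e-e^*\|^2\le2\|e\|^2+8R^2$. Therefore
$$\Xi_M\le3\ell+8R^2, \tag{11}$$
and this bound holds at any scale $M\ge1$. It gives $\mathbb E[\mathbf 1_{G^c}\ell]\ge\frac13\mathbb E[\mathbf 1_{G^c}\Xi_M]-O(\delta)$. Adding the estimates on $G$ and $G^c$ proves (9).

## C A Dictionary That Attains the Token Program

Now put $M=m/\Gamma$. We show that
$$L_m\le V(M)+O(\delta). \tag{12}$$
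Take $b=0$. If $M<1$, there are no constraints, so $v_M=\|y\|^2$ and the zero code suffices. Assume $M\ge1$.

### C.1 The Dictionary

Every set $S$ with $MP(S)\ge1$ has at most $r$ elements. For each such $S$, including the empty set:

1. Choose a $\delta$-net of the unit sphere of $\mathbb R^S\times\mathbb R$, with at most $(3/\delta)^{r+1}$ points.
2. Draw $\lceil\delta^{-2}\rceil$ blocks, each of $\lceil4MP(S)\delta^{-3}\rceil$ independent uniform unit vectors $\xi$ in the background subspace.
3. For every net point $(a',\beta)$ and every drawn $\xi$, include the direction of $Ua'+\beta\xi$ as a latent, if this vector is nonzero.

Without a background, use a net in $\mathbb R^S$ and omit $\beta$ and $\xi$.

A token has at most $(k+1)^r$ subsets of size at most $r$, so $\sum_SP(S)\le(k+1)^r$. The number of latents is therefore at most
$$(3/\delta)^{r+1}\cdot2\delta^{-2}\cdot5M\delta^{-3}\,(k+1)^r\le\Gamma M=m .$$
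Pad the dictionary with unused latents.

### C.2 The Code

Fix $(A,s,\rho)$ and take multipliers from Lemma A3. For each $S$ with $\alpha_S>0$, choose a net point $(a_S,\beta_S)$ within $\delta$ of the unit vector $g_S$. In each block of $S$, select the first $\xi$ with $|\xi\cdot\omega-t_S|\le\delta$.

By Lemma A2(iii), a block has no such vector with probability at most $\exp(-\delta^{-3})\le\delta^3$. Some required block thus fails with probability at most $2(k+1)\delta$. In that case use the zero code, which adds $O(\delta)$ to the expected loss.

Condition on success. Its probability does not depend on $\omega$, so $\omega$ remains uniform. Let $\bar\xi_S$ be the average of the vectors selected for $S$. Given $\omega$, these vectors are independent, and their components orthogonal to $\omega$ have mean zero by symmetry. Hence
$$\mathbb E\|\bar\xi_S-t_S\omega\|^2\le2\delta^2 .$$

Share the weight $\alpha_S$ equally among the selected vectors $Ua_S+\beta_S\xi$. The reconstruction is
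$$\sum_S\alpha_S\big(Ua_S+\beta_S\bar\xi_S\big).$$
Up to a root-mean-square error $O(\delta)$, this equals $\sum_S\alpha_S(U\psi_S+t_S^2\tau\omega)$, which is $x-e^*$ by (8). The expected squared residual is therefore
$$\mathbb E\|e^*\|^2+O(\delta)=\|q\|^2+O(\delta).$$

Each selected $\xi$ has mean zero once we also average over $\omega$. So
$$\mathbb E\|Ua_S+\beta_S\xi\|^2=\|Ua_S\|^2+\beta_S^2\le1+\delta .$$
After normalising the latents, the expected L1 norm of the code is at most $(1+\delta)\sum_S\alpha_S$.

By Lemma A3, the expected loss is at most $v_M+O(\delta)$. Averaging over tokens, some draw of the dictionary has loss at most $V(M)+O(\delta)$. Our code used the hidden variables of the token. The minimum-norm lasso solution is a measurable function of $x$ alone and does at least as well. This proves (12).

### C.3 Proof of Theorem 1

Parts (a) and (b) follow from (9) and (12), since $\Xi_M\ge0$.

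For (c), let $h=\lceil2\log_2\Gamma\rceil$. By monotonicity, the bracket at $m=2^l$ is at most $V(2^l/\Gamma)-V(2^{l+h}/\Gamma)$. These differences telescope to a total of at most $hR^2$. At most $hR^2/\delta$ of them can exceed $\delta$. ∎

## D The Limit and Its Consequences

### D.1 Proof of Theorem 2

Take $r=k$. Call a token *critical* if some $S\subseteq A$ has $1/\Gamma\le mP(S)\le\Gamma$. For each fixed small $\delta$, eventually (2) holds and critical tokens have probability at most $\delta$. We may therefore let $\delta\to0$ slowly enough that both remain true.

On a non-critical token, the scales $m/\Gamma$, $m$ and $m\Gamma$ have the same frequent sets. Their weights $t_S^2$ differ by at most
$$\zeta=4(\log\Gamma)/D\le4\delta^4\log\Gamma\to0 .$$
Write $q_M$ for the projection at scale $M$. Then $q_{m/\Gamma}/\sqrt{1+\zeta R^2}$ lies in $K_{m\Gamma}(A)$. So $v_{m/\Gamma}-v_{m\Gamma}\to0$ uniformly on non-critical tokens, and hence $V(m/\Gamma)-V(m\Gamma)\to0$. Theorem 1 now gives $L_m-V(m)\to0$ and $\mathbb E\,\Xi_{m\Gamma}\to0$.

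Since $K_{m\Gamma}(A)\subseteq K_m(A)$, the projection inequality gives $\|q_m-q_{m\Gamma}\|^2\le v_m-v_{m\Gamma}$. On non-critical tokens, the templates and predicted residuals at the two scales thus differ by $o(1)$. There,
$$\Xi_m\le2\,\Xi_{m\Gamma}+o(1)(1+\|z\|_1).$$

Setting $z=0$ on critical tokens cannot bring the loss below $L_m$. Therefore
$$\mathbb E[\mathbf 1_{\rm crit}\,\ell]\le\mathcal L-L_m+\mathbb E\big[\mathbf 1_{\rm crit}\|x-b\|^2\big]\to0 .$$
Together with (11), this proves $\mathbb E\,\Xi_m\to0$.

Finally,
$$Wz=U(s-\psi)+(\rho-\tau)\omega-b-(e-e^*).$$
Take inner products with $u_i$ for $i\in A$. The first term gives $s_i-\psi_i+O(\delta)$. The other three vanish in mean absolute value, by $\mathbb E\|\Pi\omega\|^2\le k/D$, Lemma A1 and $\mathbb E\,\Xi_m\to0$ respectively. ∎

### D.2 Proof of Corollary 3

Here $\tau=0$, and expanding both sides shows $\|w_j-U\psi_S\|^2=\|f_j-g_S\|^2+O(\delta)$. So for almost all activity, $w_j=U\psi_S+o(1)$ for some frequent $S$. Call such a firing *regular*. It has $\|\psi_S\|=1-o(1)$, so $S$ is nonempty.

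By (8), every $i\in A$ has
$$\psi_i=\frac{s_i}{1+\sum_{S'\ni i}\alpha_{S'}}\ge c .$$
If $S$ were contained in a larger member of $\mathcal F_m(A)$, that member's constraint would give $\|\psi_S\|^2\le1-c^2$. This is eventually impossible, so $S$ is maximal. ∎

### D.3 Proof of Corollary 4

Since $a\le R$, we have $c\le1/2$. So eventually each latent is within $c/2$ of at most one concept, and irregular firings contribute $o(1)$ to $\mathbb E\sum_iZ_i$.

Consider a regular firing with set $S$. If $S$ contains some $l\ne i$, then $u_l\cdot(w_j-u_i)\ge c-o(1)$, so the firing does not count towards $Z_i$. If $S=\{i\}$, then $w_j=u_i+o(1)$ and it does count. The set $\{i\}$ is a maximal frequent set exactly when $i$ is isolated. This proves the claim for all concepts that are not isolated.

Let $i$ be isolated. The only constraint involving $\psi_i$ is $\psi_i^2\le1$, so $\psi_i=1$. No other frequent subset of $A$ contains $i$, so regular firings with $S\ne\{i\}$ have $u_i\cdot w_j=o(1)$. Hence
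$$\mathbb E\sum_{i\text{ isolated}}|Z_i-u_i\cdot Wz|\to0 .$$
The last conclusion of Theorem 2 completes the proof. ∎

### D.4 Proof of Corollary 5

The largest concept frequency is of order $1/\log n_0$, which tends to zero. If $m$ is bounded, at most $m$ concepts are ever recovered, so the recovered fraction tends to zero. By passing to subsequences, we may assume $m\to\infty$ and $\log m/\log n_0\to\gamma\in[0,\infty]$.

Let $i_1,\dots,i_k$ be the token's concepts, and put $\beta_l=\log(1/P(\{i_l\}))/\log n_0$. Harmonic sums show that $(\beta_1,\dots,\beta_k)$ converges in law to independent uniform variables on $[0,1]$. Frequencies multiply across vocabularies, and nonempty sums of uniform variables have no atoms. So we are in the limit regime.

By Corollary 4, the recovered fraction has the same limit as the probability that $i_1$ is isolated. For independent uniform $\beta_l$, that limit is
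$$\Pr\big(\beta_1\le\gamma,\ \ \beta_1+\beta_l>\gamma\text{ for all }l\ge2\big)=\int_0^{\min(\gamma,1)}(1-\gamma+\beta)_+^{k-1}\,d\beta .$$
Evaluating the integral gives the stated formula, whose maximum is $1/k$. At $\gamma=1$ the integrand is $\beta^{k-1}$, which is smallest for the most common concepts. ∎

### D.5 Proof of Corollary 6

For frequent $S$, direct calculation gives $\kappa(S)=1-t_S^2/t_\emptyset^2$. By (4), it suffices to show $t_\emptyset\tau=1$.

Suppose instead that $t_\emptyset\tau<1$. Then $\alpha_\emptyset=0$, and every $S$ with $\alpha_S>0$ has
$$\|\psi_S\|^2=1-t_S^2\tau^2\ge\kappa(S)\ge\kappa_0 .$$
The first equation in (8) gives
$$\kappa_0\sum_S\alpha_S\le\psi\cdot(s-\psi)\le\|s\|^2/4 .$$
Since $t_S^2\tau\le t_\emptyset\tau<1$, the second equation gives $\rho<1/t_\emptyset+\|s\|^2/(4\kappa_0)$. This contradicts the hypothesis. ∎

## E The Constraint for Arbitrary Data

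This appendix proves Theorem 7.

### E.1 Stationarity

We use the scaling argument of Bach et al. (2008) and Dorrell (2026). An optimal $w_j$ also minimises
$$\mathbb E\|x-b-Wz\|^2+2\sum_l\|w_l\|\,\mathbb Ez_l$$
with no norm constraint, because its norm can be absorbed into $z_j$. Differentiating at $\|w_j\|=1$ gives
$$\mathbb E[z_je]=w_j\,\mathbb Ez_j. \tag{13}$$

### E.2 Exchanging One Latent

Choose $j$ with $\sigma^2:=\mathbb Ez_j^2\le B/m$. Put $h=(v\cdot e-1)_+$ and $\Delta=\mathbb Eh^2$. Replace latent $j$ by the direction $v$, with code $h/2$. The residual becomes $e+w_jz_j-vh/2$.

By (13) and the identity $h(v\cdot e-1)=h^2$, the loss changes by
$$\sigma^2-\tfrac34\Delta-(w_j\cdot v)\,\mathbb E[z_jh]\ \le\ \sigma^2-\tfrac34\Delta+\sigma\sqrt\Delta .$$
This is negative if $\sqrt\Delta>2\sigma$. Optimality therefore gives $\Delta\le4\sigma^2\le4B/m$, which is (5).

### E.3 Averaging over Tilts

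Let $N=\varepsilon^2mp_J/(8DB)$. If $N<1$, then (6) follows from $|c_J|\le1$. Otherwise put $t=(1-N^{-2/D})^{1/2}$. Choose a unit vector $(\alpha,\beta)$ with $\beta\ge0$ such that
$$\alpha c_J+\beta\tau_Jt=\sqrt{c_J^2+\tau_J^2t^2}.$$
Let $\omega$ be a uniform unit vector in the range of $Q$, independent of $x$, and define
$$\Phi(h_1,h_2)=\Big(\mathbb E_\omega\,(\alpha h_1+\beta h_2\,\omega_1-1)_+^2\Big)^{1/2}.$$
This function is convex, being the $L^2$ norm of a family of nonnegative convex functions.

Averaging (5) over the unit vectors $v=\alpha u+\beta\omega$ gives $\mathbb E\,\Phi(u\cdot e,\|Qe\|)^2\le4B/m$. By (13), the pair $(u\cdot e,\|Qe\|)$ has mean $(c_J,\tau_J)$ under the weighting $Z/\mathbb EZ$. Jensen's inequality and Cauchy–Schwarz then give
$$\Phi(c_J,\tau_J)\le\frac{\mathbb E\big[Z\,\Phi(u\cdot e,\|Qe\|)\big]}{\mathbb EZ}\le\sqrt{\frac{4B}{mp_J}} .$$

On the other hand, restricting to the event $\omega_1\ge t$ and applying Lemma A2(i) gives
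$$\Phi(c_J,\tau_J)^2\ge\frac1{2DN}\Big(\sqrt{c_J^2+\tau_J^2t^2}-1\Big)_+^2 .$$
Combining the two bounds yields $\sqrt{c_J^2+\tau_J^2t^2}\le1+\varepsilon$, which is (6). ∎
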